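\documentclass{article}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1.1in]{geometry}

\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\IV}{\mathit{IV}}

\theoremstyle{change}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
{\theorembodyfont{\rmfamily}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}}

\title{\bf Transaction Time or Calendar Time?\\ The Exact Information on the
Clock of a Price Model under Microstructure Noise}
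\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question whether noisy high-frequency data reveal the clock on which a price
evolves is investigated. A time-changed model, in which the price moves once per
trade, is compared with the diffusion that has the same spot volatility and is
observed at the same trading times. The first model is shown to be contiguous to
the second, so that no test between them is consistent under infill asymptotics.
This holds for general martingale innovations, without smoothness of the
volatility, and with feedback from observed prices to volatility and trading
intensity. For exogenous H\"older volatility the log-likelihood ratio is
asymptotically (mixed) normal with variance $I(1+\kappa^2/9)\IV/8$, where $I$ is
the Fisher information of the noise, $\kappa$ the skewness of a tick return and
$\IV$ the integrated volatility. A test attaining the resulting power bound
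without knowledge of the volatility and intensity curves is constructed. It also
follows that the Gaussian time-changed model and the diffusion have the same
optimal rates in every estimation problem. The proofs rest on an invariance
principle in total variation for martingales observed with noise.
\end{abstract}

\section{INTRODUCTION}

Whether prices evolve in calendar time or on a clock driven by trading has been
debated since Clark~(1973), who proposed traded volume as the clock. An\'e and
Geman~(2000) argued for the number of trades, and Murphy and Izzeldin~(2010)
disputed their evidence. Recently Angstmann and Gebbie~(2026) have suggested that
the clock may not be identifiable from data. In this paper we determine how much
information on the clock one day of noisy transaction data contains. As the number
of trades grows, this information tends to a finite, positive and explicit limit.

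Our starting point is the work of Dahlhaus and Tunyavetchakit~(2016), which builds
on Dahlhaus and Neddermeyer~(2013). In their time-changed model spot volatility is
the product $\sigma^2\lambda$ of tick-time volatility and trading intensity.
Estimating the factors separately, they obtain rates faster than the lower bound of
Munk and Schmidt-Hieber~(2010) for noisy diffusions, with the reservation that the
time-changed model must be correct. Sabel et al.~(2015) had pointed out a similar
gain from a product formula. Dimitriadis et al.~(2022) base a theory of optimal
sampling on the time-changed model, discuss its closeness to a sampled diffusion,
and name non-Gaussian tick returns as a topic for further work. We show that the
reservation cannot be removed by a consistent test, and also that it is not needed
for rates of convergence.

Likelihood theory for a noisy diffusion is due to Gloter and Jacod~(2001) and
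Rei\ss~(2011). The closest comparisons between discrete price models and diffusions
that we know concern observations without noise. Duval and Hoffmann~(2011) treat a
compound Poisson process with jumps $\pm1$, and Carpentier et al.~(2021) the small
jumps of a L\'evy process. Konakov et al.~(2014) observe a Markov chain with smooth
transition densities at every $k$th step. They show that it merges with its
diffusion limit if the number of observations is $o(k)$, and that skewness prevents
this at the boundary. Our situation differs in that every step is observed, the
innovations need be neither Markovian nor continuously distributed, and the two
models have different conditional variances at every trade. Nevertheless, noise of
a fixed size puts the problem exactly on a boundary of this kind.

Section~\ref{s2} introduces the models and gives the contiguity theorem in a general
setup. Section~\ref{s3} contains the limit of the likelihood ratio, the power bound
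and a test attaining it. Section~\ref{s4} concludes. All proofs are in the Appendix.
Throughout, $c$ and $C$ are positive constants that do not depend on $T$.

\section{THE CLOCK OF A PRICE MODEL}\label{s2}

We use the rescaling of Dahlhaus and Tunyavetchakit~(2016): the day is $[0,T]$, it
contains of the order of $T$ trades, and $T\to\infty$. Trade $i\ge1$ carries a mark
$Z_i$ with values in a Polish space, and a log-price
\begin{equation}
Y_i=X_i+\ep_i,\qquad X_i=X_{i-1}+\xi_i/\sqrt T,\qquad X_0=0.
\end{equation}
The mark contains the trading time $t_i$, and possibly the volume and the paths of
exogenous factors on $(t_{i-1},t_i]$. Put
$\cF_i=\sigma(Z_j,\xi_j,\ep_j:j\le i)$ and $O_i=(Z_1,Y_1,\dots,Z_i,Y_i,Z_{i+1})$.

The variables are generated in the order $Z_i,\xi_i,\ep_i$. The law of $Z_i$ given
$\cF_{i-1}$ is an arbitrary function of $(Z_j,Y_j)_{j<i}$, and is the same in all
models that we compare. The noise $\ep_i$ is independent of everything generated
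before it and has a fixed density $f$.

\medskip\noindent\textbf{Condition (N)} The density $f$ is positive, has mean zero
and finite moments of all orders, and $\psi=-f'/f$ has bounded derivatives of all
orders $\ge1$.

\medskip\noindent We write $\omega^2=\bE\ep_i^2$ and
$I=\bE\psi^2(\ep_i)=\bE\psi'(\ep_i)$. Examples are Gaussian noise, for which
$I=\omega^{-2}$, logistic noise, and the sum of a centered bounded variable, such as
a bid-ask bounce, and an independent Gaussian one.

A \emph{price model} specifies the law of $\xi_i$ given $(\cF_{i-1},Z_i)$. Conditions
on conditional laws are meant to hold for every value of the past.

\begin{assu}\label{a1}
Given $(\cF_{i-1},Z_i)$, the variable $\xi_i$ has mean zero and a variance $v_i>0$
which is a function of $O_{i-1}$. Moreover, either
\begin{itemize}
\item[a)] $c\le v_i\le C$ and $\bE[\,|\xi_i|^5\mid\cF_{i-1},Z_i]\le C$ for all $i$; or
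\item[b)] the conditional laws are Gaussian and
$\bE[e^{cv_i}+v_i^{-1/2}\mid\cF_{i-1}]\le C$ for all $i$.
\end{itemize}
\end{assu}

We call $(v_i)$ the \emph{clock} of the model and put
$s_i=\bE[\xi_i^3\mid\cF_{i-1},Z_i]$. Two clocks are \emph{matched} if
$\bE[v_i-v_i'\mid\cF_{i-1}]=0$ for all $i$.

\begin{exa}\label{ex}
Let the $t_i$ be the points of a process $N$ with intensity $\lambda_t$. Let
$\lambda_t$ and $\sigma_t$ take values in $[c,C]$ and be predictable with respect to
the history of trades, observed prices and exogenous factors. Bounded recursions of
Hawkes or GARCH type in these variables are allowed.

(i) \emph{Transaction clock.} Here $\xi_i=\sigma_{t_i}U_i$, where $U_i$ has
conditional mean zero, variance one and a bounded fifth absolute moment. Thus
$v_i=\sigma_{t_i}^2$. Gaussian $U_i$ and deterministic curves
$\sigma_t=\sigma(t/T)$, $\lambda_t=\lambda(t/T)$ give the rescaled model of Dahlhaus
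and Tunyavetchakit~(2016).

(ii) \emph{Calendar clock.} The diffusion $dX_t=\sigma_t\sqrt{\lambda_t/T}\,dW_t$ has
the same spot volatility. It is sampled at the $t_i$, and $W$ affects the marks only
through past observed prices. The model is Gaussian with
$v_i'=\int_{t_{i-1}}^{t_i}\sigma_t^2\lambda_t\,dt$. It satisfies b), because
$e_i=\int_{t_{i-1}}^{t_i}\lambda_t\,dt$ is standard exponential given $\cF_{i-1}$
(Br\'emaud 1981). Since
$v_i-v_i'=\int_{(t_{i-1},t_i]}\sigma_t^2(dN_t-\lambda_t\,dt)$, the two clocks are matched.

(iii) \emph{Volume clock.} Here $\xi_i$ is Gaussian with variance $\sigma_{t_i}^2\nu_i$,
where the volumes $\nu_i\in[c,C]$ are i.i.d.\ with mean one, and $\nu_i$ is
independent of the past and of the rest of $Z_i$. This clock is matched with the
other two.
\end{exa}

In this section the data are $O_{\bar n}$ with $\bar n=\lfloor CT\rfloor$. For large
$C$ they include all trades of the day in Example~\ref{ex}, with probability tending
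to one. A model and the law of its data are denoted by the same letter. Recall that
$P$ is \emph{contiguous} to $P'$ if $P'(A_T)\to0$ implies $P(A_T)\to0$, and that
$\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$.

\begin{thm}\label{t1}
Let Condition (N) hold, let $P$ satisfy Assumption~\ref{a1}, and let $P'$ satisfy
Assumption~\ref{a1} with alternative b).
\begin{itemize}
\item[i)] If the clocks are matched, then $P$ is contiguous to $P'$. In particular,
no test between $P$ and $P'$ has both error probabilities tending to zero.
\item[ii)] If the clocks are equal and $s_i=0$ under $P$ for all $i$, then
$\|P-P'\|_{TV}\le CT^{-1/4}$. The constant depends only on $f$ and on the constants
in the assumptions.
\end{itemize}
\end{thm}

Part ii) applies, for example, to $U_i=\pm1$. Without noise the two laws would then be
singular.

\begin{rem}
By Theorem~\ref{t1}, the transaction model with $s_i=0$ and the diffusion are mutually
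contiguous, also when the curves change with $T$. Hence the error of an estimator is
$O_p(r_T)$ in one model if and only if it is so in the other, and the same holds
uniformly over any class of curves with values in $[c,C]$. Minimax rates in
probability therefore agree for every functional of $(\sigma,\lambda)$. In particular,
the product estimator of Dahlhaus and Tunyavetchakit~(2016) keeps its rate if the
price is an ordinary diffusion. Its gain is due to the smoothness of the ratio of spot
volatility to intensity, and does not require the time change.
\end{rem}

\section{INFILL ASYMPTOTICS FOR THE LIKELIHOOD RATIO}\label{s3}

Heuristically, noise hides price movements over fewer than $\sqrt T$ trades. Over a
stretch of this length two matched clocks differ by a relative amount of order
$T^{-1/4}$. Each of the $\sqrt T$ stretches thus contributes information of order
$T^{-1/2}$. We now compute the total when the marks are exogenous.

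\begin{assu}\label{a2}
\begin{itemize}
\item[i)] The law of $Z_i$ given $\cF_{i-1}$ depends only on earlier marks, and $v_i$
and $s_i$ are functions of $Z_1,\dots,Z_i$.
\item[ii)] There are functions $\sigma_i\in[c,C]$ of $Z_1,\dots,Z_i$ and a constant
$\kappa$ such that
$\bE[v_i-\sigma_i^2\mid\cF_{i-1}]=\bE[s_i-\kappa\sigma_i^3\mid\cF_{i-1}]=0$.
\item[iii)] For some $\gamma>0$, with probability tending to one,
$|\sigma_i-\sigma_j|\le T^{-\gamma}$ for all $i,j\le\bar n$ with $|i-j|\le T^{2/3}$.
\end{itemize}
\end{assu}

The data now consist of the marks in $O_{\bar n}$ and of $Y_1,\dots,Y_n$. Here
$n\le\bar n$ is a function of these marks with $n\ge cT$ with probability tending to
one. In Example~\ref{ex} we take $n=\min(N_T,\bar n)$.

\begin{thm}\label{t2}
Let Condition (N) hold, and let $P$ and $P'$ satisfy Assumptions~\ref{a1} and~\ref{a2}
with the same $\sigma_i$. Suppose that
\begin{equation}
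J_T:=\frac{I}{8T}\sum_{i=1}^n\left\{\frac{(v_i-v_i')^2}{\sigma_i^2}
+\frac{(\kappa-\kappa')^2}{9}\,\sigma_i^2\right\}
\end{equation}
converges in distribution to $J$. Then, under $P'$,
\begin{equation}\label{lan}
\log\frac{dP}{dP'}\xrightarrow{\ \cD\ }\sqrt J\,\cN-\frac J2,
\end{equation}
where $\cN$ is standard normal and independent of $J$.
\end{thm}

Thus the noise law enters only through $I$, and the law of the standardized tick returns
only through its skewness.

\begin{cor}\label{cor}
In Example~\ref{ex}, let $N$, $\sigma$ and $\lambda$ not depend on the prices, and let
$U_i$ have conditional third moment $\kappa$. Suppose that
$|\sigma_t-\sigma_s|\le C|(t-s)/T|^{\gamma_0}$ for some $\gamma_0\in(0,1]$, and that
$T^{-1}\int_0^T\sigma_t^2\lambda_t\,dt$ converges in distribution to $\IV$. Then
\eqref{lan} holds for the transaction clock against the calendar clock, in either
order, with
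\begin{equation}
J=\frac I8\Big(1+\frac{\kappa^2}9\Big)\IV .
\end{equation}
If $\IV$ is constant, the total variation distance tends to $2\Phi(\sqrt J/2)-1$, and
the power of the best level-$\alpha$ test tends to $\Phi(\sqrt J-z_\alpha)$. Here $\Phi$
is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.
\end{cor}

Arbitrarily small H\"older exponents are allowed, and the intensity need not be
continuous. Table~\ref{tab} lists further values of $J$ given by Theorem~\ref{t2}.

\begin{table}[h]
\caption{\footnotesize Limiting information $J$ in the setting of
Corollary~\ref{cor}, in units of $I\cdot\IV/8$}\label{tab}
\begin{center}\small
\begin{tabular}{llc}\hline\hline
First model & Second model & Information\\\hline
transaction clock, skewness $\kappa$ & calendar clock & $1+\kappa^2/9$\\
transaction clock, skewness $\kappa$ & volume clock & $\var[\nu_1]+\kappa^2/9$\\
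volume clock & calendar clock & $1+\var[\nu_1]$\\
transaction clock, skewness $\kappa$ & transaction clock, Gaussian & $\kappa^2/9$\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{rem}
i) The limit need not be small. For $\kappa=0$, a daily volatility of $1\%$ and Gaussian
noise with $\omega=0.001$ we get $J=12.5$, and the limiting power at level $5\%$ is
$0.97$. For $\omega=0.002$ it is $0.55$. For given $\IV$, the number of trades does not
enter.

ii) Let $\IV$ be constant and let the noise be Gaussian with a variance $\omega_T^2$ that
depends on $T$. Then a consistent test exists if and only if $\omega_T\to0$. Indeed,
adding independent noise cannot increase the total variation distance. The claim
follows by comparison with fixed values of $\omega$ in Corollary~\ref{cor}.
\end{rem}

The likelihood ratio test uses the true curves. We now show that they are not needed.
Let $\sigma(\cdot)$ and $\lambda(\cdot)$ be deterministic and H\"older continuous with
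exponent $\gamma_0\in(1/2,1]$. Fix $0<a\le\min\{1/50,(2\gamma_0-1)/24\}$ and put
\begin{equation}\label{scales}
k=\lfloor T^{1/2-a}\rfloor,\qquad L=\lceil T^{1/2}\log^2T\rceil,\qquad
M=k\lceil T^{5a}\rceil .
\end{equation}
Divide the trades into consecutive \emph{blocks} $B=\{b,\dots,b+k-1\}$, and into
consecutive \emph{groups} $\cG$ of $M$ trades. The letter $b$ always denotes the first
index of $B$. With $\bar Y_B$ the mean of $Y_{b-L},\dots,Y_{b+L}$, define the smoothed
return
\begin{equation}\label{Ahat}
\widehat A_B(\varsigma)=\sum_{|j|\le L}p_j(\varsigma)\,\psi(Y_{b+j}-\bar Y_B),\qquad
p_j(\varsigma)=\frac{\sgn(j)}{2\sqrt T}\exp\big(-\varsigma|j|\sqrt{I/T}\big).
\end{equation}
Let $\ell_B=t_{b+k-1}-t_{b-1}$ be the duration of $B$, and $\bar\ell_\cG$ the mean
duration of the blocks in $\cG$.

As a pilot for $\cG$ we use a pre-averaging estimator (Podolskij and Vetter 2009),
computed from the group two places earlier. Cut that group into runs of
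$m=\lfloor\sqrt T\rfloor$ trades and average the prices in each complete run. Let
$\overline{\triangle^2}$ be the mean squared difference of consecutive averages, and let
$\widehat\sigma_\cG^2$ be $\frac{3T}{2m}(\overline{\triangle^2}-2\omega^2/m)$, truncated
to $[c^2,C^2]$. Summing over all complete groups except the first two and the last, put
\begin{equation}
\widehat S=\frac k2\sum_\cG\widehat\sigma_\cG^2\sum_{B\subset\cG}
\Big(\frac{\ell_B}{\bar\ell_\cG}-1\Big)\widehat A_B(\widehat\sigma_\cG)^2,\qquad
\widehat J=\frac{IM}{8T}\sum_\cG\widehat\sigma_\cG^2 .
\end{equation}
The statistic $\widehat S$ is large if blocks of $k$ trades that took unusually long have
unusually large returns.

\begin{thm}\label{t3}
Under these conditions, the test that rejects for $\widehat S>z_\alpha\widehat J^{1/2}$
has asymptotic level $\alpha$ under the transaction clock, for any innovations as in
Corollary~\ref{cor}. Under the calendar clock its power tends to
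$\Phi(\sqrt{I\cdot\IV/8}-z_\alpha)$, where $\IV=\int_0^1\sigma^2(u)\lambda(u)\,du$. No
test of asymptotic level $\alpha$ has larger limiting power, even if $\sigma$ and
$\lambda$ are known.
\end{thm}

\section{CONCLUSION}\label{s4}

Under noise of a fixed size, one day of data carries a finite amount of information on
whether the price runs in transaction, volume or calendar time. We have computed this
amount, and have given a test between transaction and calendar time that uses all of it.
For rates of convergence the choice between these clocks is immaterial.

Some restrictions remain. The noise is additive and i.i.d.\ with a smooth density, which
excludes rounding. Volatility and trading times may react to observed prices in
Theorem~\ref{t1}, but not directly to the hidden price. The exact constant is derived for
exogenous marks. The test of Theorem~\ref{t3} uses the noise density, bounds on $\sigma$,
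and a known H\"older exponent above $1/2$.

\section*{APPENDIX}

We put $\eta=T^{-1/4}$ and $K=\lceil\eta^{-2}\rceil$, take $T$ large, and write
$\varphi_w$ for the $\cN(0,w)$ density. We use Burkholder's inequality in the form
$\|\sum_i x_i\|_q^2\le C_q\sum_i\|x_i\|_q^2$ for martingale differences and $q\ge2$.

\subsection*{A.1 \ Replacing the Innovations}

We use Lindeberg's method and smooth with the future Gaussian increments, as in
Bolthausen~(1982). Applied directly, it gives an error of order one even when three
moments agree. The additional idea is to bound each replacement error by the entropy
produced during the next $2K$ steps, which can then be absorbed.

A \emph{reference model} $R$ is a price model with $\xi_i=g_i+\zeta_i$, where $g_i$ and
$\zeta_i$ are conditionally independent and centered, their laws depend only on
$O_{i-1}$, and $g_i\sim\cN(0,w_i)$ with $w_i\ge c$. Then $(O_j,X_j)$ is a Markov chain.
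Define
\[
R_{j,l}F(o,x)=\bE_R[F(O_l,X_l)\mid O_j=o,X_j=x].
\]
For $l>j$ define $R^+_{j,l}F(o,x)$ in the same way, with the condition $X_{j+1}=x$ in
place of $X_j=x$. Let $\partial=\eta\,d/dx$.

\medskip\noindent\textbf{Lemma 1} \emph{Let $F$ be bounded and measurable,
$u\in\mathbb R$ and $1\le r\le5$. Norms refer to the conditional law defining the
operator.}
\begin{itemize}
\item[(a)] \emph{If $l\ge j+K$, then $R_{j,l}F$ is smooth in $x$ with bounded
derivatives, and $|\partial^rR_{j,l}F|\le C\|F-u\|_{4/3}$.}
\item[(b)] \emph{If $l<j+K$ and $F$ is smooth in $x$ with bounded derivatives, then
$|\partial^rR_{j,l}F|\le C\|F-u\|_{4/3}+C\sum_{p=1}^r\|\partial^pF\|_{4/3}$.}
\end{itemize}
\emph{The same holds for $R_{j,l}^+$.}

\medskip\noindent\textbf{Proof.} We may assume $u=0$. Let $a_m=(1-(m-j)/K)_+$ in case
(a), and $a_m=1$ in case (b). In the integral defining $R_{j,l}F(o,x+\eta t)$ substitute
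$X_m\to X_m+\eta ta_m$, keeping the prices $Y_m$, the marks and the $\zeta_m$ fixed. This
does not change $w_m$ or the conditional laws of marks and $\zeta_m$. Hence the integral
equals the conditional expectation, started from $(o,x)$, of
$\Lambda(t)F(O_l,X_l+\eta ta_l)$, where
\[
\Lambda(t)=\prod_{m=j+1}^l\frac{f(\ep_m-\eta ta_m)}{f(\ep_m)}\,
\frac{\varphi_{w_m}(g_m+t\eta^{-1}(a_m-a_{m-1}))}{\varphi_{w_m}(g_m)} .
\]
At most $2K$ arguments are shifted, each by at most $\eta|t|$. The derivative
$(\log\Lambda)'(0)$ is a sum of martingale differences, with $L^q$ norm at most
$C_q\eta\sqrt K\le C_q$. For $p\ge2$ we have $|(\log\Lambda)^{(p)}|\le CK\eta^p\le C$.
Thus $\|\Lambda^{(p)}(0)\|_4\le C$.

The same bounds at other starting points show that all derivatives of $\Lambda$ are
bounded in $L^1$, so we may differentiate under the expectation. Leibniz's rule and
H\"older's inequality give the claim, since $a_l=0$ in case (a). For $R^+_{j,l}$ omit the
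factor containing $g_{j+1}$, and in case (a) let $a_m$ decrease linearly from
$a_{j+1}=1$ to $a_{j+K}=0$. \qed

\noindent\textbf{Lemma 2} \emph{Let $P$ be a price model with conditionally centered
$\xi_i$ and the same clock as $R$. Suppose that the conditional fifth absolute moments
are at most $\mu\ge1$ in both models, and that the conditional third moments differ by at
most $\delta$. Put $\tau=\delta+\mu\eta$. Then every function $G$ of $O_{\bar n}$ with
values in $[0,h]$ satisfies}
\begin{equation}\tag{A.1}\label{ent}
\bE_PG\le\log\bE_Re^G+C\tau^2+C_h(\tau^4\eta^2+h\mu\eta).
\end{equation}
\emph{Here $C$ does not depend on $h$, and $C_h$ is nondecreasing in $h$. Neither depends
on $\mu$ or $\delta$. If $\delta=0$, then}
\begin{equation}\tag{A.2}\label{tv}
\|P-R\|_{TV}\le C\mu\eta .
\end{equation}

\noindent\textbf{Proof.} Put $G_j=\log R_{j,\bar n}e^G$ for $j\le\bar n$, and $G_j=G$ for
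$j>\bar n$. For $j\le l$ let $\cD_{j,l}=G_j-R_{j,l}G_l$, and put $\cE_j=\cD_{j,j+2K}$.
The increment $\triangle=G_l-G_j$ satisfies $\bE_R[e^\triangle\mid O_j,X_j]=1$. Therefore
\[
\cD_{j,l}=\bE_R[e^\triangle-1-\triangle\mid O_j,X_j]\in[0,h],\qquad
\cD_{j,l}+R_{j,l}\cD_{l,m}=\cD_{j,m}\quad(j\le l\le m).
\]
We write $\Omega(x)$ for any expression $Cx^{1/2}+C_hx^{3/4}$ with constants as in the
statement. Since $e^x-1-x\ge c\min(x^2,1)$, splitting at $|\triangle|=1$ gives
\begin{equation}\tag{A.3}\label{om}
\|\triangle\|_{4/3}+\|e^\triangle-1\|_{4/3}\le\Omega(\cD_{j,l}).
\end{equation}

\emph{Derivatives.} Apply Lemma 1(a) to $e^{G_l}=R_{l,l+K}e^{G_{l+K}}$, with $u$ the
value of $e^{G_l}$ at the point considered. For $1\le r\le5$ the ratio
$e^{-G_l}\partial^re^{G_l}$ is then bounded by $\Omega(\cD_{l,l+K})$, and also by $C_hh$.
The derivative $\partial^rG_l$ differs from this ratio by products of at least two such
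ratios, which are bounded by $C_h\cD_{l,l+K}$. So $\partial^rG_l$ obeys the same two
bounds. It follows that
\begin{equation}\tag{A.4}\label{der}
|\partial^rR_{j,l}G_l|\le\Omega(\cE_j)\qquad(j\le l\le j+2K).
\end{equation}
For $l\ge j+K$ this is Lemma 1(a) with \eqref{om}. For $l<j+K$ use Lemma 1(b), \eqref{om}
and $\|\Omega(\cD_{l,l+K})\|_{4/3}\le\Omega(R_{j,l}\cD_{l,l+K})\le\Omega(\cE_j)$.
Lemma~1 also shows that $\Gamma=R^+_{j,l}G_l$ satisfies $|\partial^5\Gamma|\le C_hh$.

\emph{One replacement.} Let $j<l\le j+2K$. Noise and marks are generated in the same way
in both models. Hence the $P$-expectation of $R_{j+1,l}G_l-R_{j,l}G_l$ given
$(\cF_j,Z_{j+1})$ is the difference of the means of $\Gamma(O_j,X_j+\eta^2\xi_{j+1})$
under the two laws of $\xi_{j+1}$. By Taylor's formula this is at most
\[
\eta^3|s-s^R|\,|\partial^3\Gamma|+\eta^4|m_4-m_4^R|\,|\partial^4\Gamma|+C_hh\mu\eta^5,
\]
where $s,s^R$ and $m_4,m_4^R$ are the third and fourth conditional moments. Replacing
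$\Gamma$ by its average $R_{j,l}G_l$ changes the third derivative by at most
$C_hh\eta^2v_{j+1}$, and the fourth by at most $C_hh\eta v_{j+1}^{1/2}$. By Lyapunov's
inequality these errors are covered by the last term. So \eqref{der} yields
\begin{equation}\tag{A.5}\label{step}
\bE_P[R_{j+1,l}G_l-R_{j,l}G_l]\le\tau\eta^3\,\bE_P\Omega(\cE_j)+C_hh\mu\eta^5 .
\end{equation}
For $j\ge\bar n$ the left side is zero.

\emph{Summation.} For $-2K<i<\bar n$ put $l=i+2K$ and $i_+=\max(i,0)$. Then
\[
G_l-G_{i_+}=-\cD_{i_+,l}+\sum_{j=i_+}^{l-1}(R_{j+1,l}G_l-R_{j,l}G_l).
\]
The left sides add up to $2K(G-G_0)$, and each $j$ occurs at most $2K$ times on the
right. By \eqref{step} and $K\eta^3\le C\eta$,
\[
\bE_P[G-G_0]\le\frac1{2K}\sum_{j=0}^{\bar n-1}
\bE_P\big[\tau\eta\,\Omega(\cE_j)-\cE_j\big]+C_hh\mu\eta .
\]
Young's inequality gives $\tau\eta\,\Omega(x)-x\le C\tau^2\eta^2+C_h\tau^4\eta^4$. Also
$\bar n/K\le C\eta^{-2}$, and $\bE_PG_0=\bE_RG_0\le\log\bE_Re^G$ by Jensen's inequality.
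This proves \eqref{ent}.

For \eqref{tv} we may assume $\mu\eta\le1$. Take $h=\mu\eta$ and $G=h\one_A$, and use
$\log\bE_Re^G\le hR(A)+h^2/8$. \qed

\subsection*{A.2 \ Changing the Clock}

We reveal the hidden price at sparse times, a device related to that of Gloter and
Gobet~(2008). The end of the proof is a version of the Hellinger criterion for contiguity
(Jacod and Shiryaev 2003, chap.~V).

\medskip\noindent\textbf{Lemma 3} \emph{Let $Q_0$ and $Q_1$ satisfy
Assumption~\ref{a1}\,b) with matched clocks $v$ and $v'$. Then
$Q_1(A)\le C\sqrt{Q_0(A)}+C\eta^2$ for all events $A$ determined by $O_{\bar n}$.}

\medskip\noindent\textbf{Proof.} Put $d_i=v_i'-v_i$, and let $Q_\theta$ be the Gaussian
model with clock $w_i=v_i+\theta d_i$, $0\le\theta\le1$. Add $X_K,X_{2K},\dots$ to the
data. Fix a segment of $K$ trades between two revealed values, number them $1,\dots,K$,
and condition on the past. Let $V_j=w_1+\dots+w_j$ and $V=V_K$. The inequality of the
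arithmetic and geometric means, successive conditioning and Jensen's inequality give
$\bE_\theta(K/V)^q\le\bE_\theta\prod_jw_j^{-q/K}\le C_q$ for $K\ge2q$.

With respect to the laws of the marks and Lebesgue measure, the data of the segment have,
up to a constant factor, the density
\[
q_\theta=\int\prod_{j=1}^K\varphi_{w_j}(\xi_j)f(y_j-x_j)\,dx_1\cdots dx_{K-1},\qquad
\xi_j=\eta^{-2}(x_j-x_{j-1}).
\]
In this integral the $w_j$ are constants. By the heat equation, its derivative in $w_i$
is half the second derivative at $t=0$ of the integral with $\xi_i$ replaced by
$\xi_i-t$. Substitute $x_j\to x_j+t\alpha_{ij}$ with
$\alpha_{ij}=\eta^2(\one_{j\ge i}-V_j/V)$, which vanishes for $j=0$ and $j=K$. The
integrand becomes $\prod_j\varphi_{w_j}(\xi_j-tw_j/V)f(\ep_j-t\alpha_{ij})$. Hence the
score $\dot q_\theta/q_\theta$ is the conditional expectation, given the data, of
$\frac12\sum_id_iH_i$. Here, with $\psi_j=\psi(\ep_j)$ and $\psi_j'=\psi'(\ep_j)$,
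\[
H_i=\Big(\frac1V\sum_j\xi_j+\sum_j\alpha_{ij}\psi_j\Big)^2-\frac1V
-\sum_j\alpha_{ij}^2\psi_j' .
\]
Put $\Psi_i=\eta^2\sum_{j<i}\psi_j$ and
$A_*=V^{-1}\sum_j(\xi_j-\eta^2V_j\psi_j)+\eta^2\sum_j\psi_j$. By the inequalities of
Burkholder and H\"older, both have $L^q$ norms at most $C_q\eta$. Expanding the squares,
\begin{align*}
H_i={}&\Big\{A_*^2-\frac1V-\eta^4\sum_j\Big(1-\frac{V_j}V\Big)^2\psi_j'\Big\}
-2A_*\Psi_i\\
&+\Big\{\Psi_i^2+\eta^4\sum_{j<i}\psi_j'\Big\}
-\frac{2K}V\cdot\frac{\eta^4}K\sum_{j<i}V_j\psi_j' .
\end{align*}
Each of the four terms is the product of a factor not depending on $i$ and an
$\cF_{i-1}$-measurable factor. The product of the $L^q$ norms of the two factors is at
most $C_q\eta^2$. The $d_i$ are martingale differences with bounded moments. Taking the
first factor out of the sum, we get $\|\sum_id_iH_i\|_4\le C\eta^2\sqrt K\le C\eta$. By
Minkowski's inequality, for $p=2,4$,
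\begin{equation}\tag{A.6}\label{hel}
\Big(\int|q_1^{1/p}-q_0^{1/p}|^p\Big)^{1/p}\le
\frac1p\int_0^1\big(\bE_\theta|\dot q_\theta/q_\theta|^p\big)^{1/p}d\theta\le C\eta,
\end{equation}
uniformly in the past.

Let $\rho=q_1/q_0$. On $\{\rho>16\}$ we have $q_1\le16(q_1^{1/4}-q_0^{1/4})^4$, so this
event has conditional $Q_1$-probability at most $C\eta^4$. Further,
$\rho^2\one_{\rho\le16}\le2\rho-1+25(\sqrt\rho-1)^2$, and by \eqref{hel} the right side
has conditional $Q_0$-mean at most $1+C\eta^2$. At most $C\eta^{-2}$ segments are needed
to cover the data. Taking the product over them,
\[
Q_1(A)\le C\eta^2+\bE_0\Big[\one_A\prod\rho\one_{\rho\le16}\Big]
\le C\eta^2+C\sqrt{Q_0(A)} .
\]
\qed

\noindent\textbf{Proof of Theorem~\ref{t1}.} If $P$ satisfies b), then i) is Lemma~3 and
ii) is trivial. Otherwise let $R$ be the Gaussian model with the clock of $P$. Lemma~2
applies with bounded $\mu$ and $\delta$, and \eqref{tv} gives ii). If $R(A_T)\to0$, then
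\eqref{ent} with $G=h\one_{A_T}$ gives $\limsup P(A_T)\le C/h$ for every $h$. So $P$ is
contiguous to $R$, which is contiguous to $P'$ by Lemma~3. \qed

\subsection*{A.3 \ Proofs for the Likelihood Ratio and the Test}

\textbf{Proof of Theorem~\ref{t2}.} Let $Q$ be the Gaussian model with clock
$\sigma_i^2$. We join $Q$ to a model close to $P$ by a path. The derivative along the
path is represented by integration by parts, in the spirit of Gobet~(2001). The
representation is chosen so that it is asymptotically a function of the data.

Fix $0<a\le\min(\gamma/2,1/50)$ and put $\varrho=T^{-a}$, so that $\eta\le\varrho^{12}$.
Define $k$, $L$, the blocks and $\widehat A_B$ by \eqref{scales} and \eqref{Ahat}. The
\emph{window} of $B$ is $\{1\le j\le n:|j-b|\le L\}$, and $B$ is \emph{interior} if
$L<b\le n-L$. We write $x\lesssim y$ or $x=O^*(y)$ if $|x|\le(\log T)^Cy$. Bounds in
$L^q$ hold for each fixed $q$. All estimates are uniform in the parameter $\theta$
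introduced next.

Put $d_i=v_i-\sigma_i^2$ and $h_i=\varrho^{-4}\sgn(s_i)$. For $0\le\theta\le1$ let
$P_\theta$ be the model in which, given the marks, $\xi_i=g_i+\zeta_i$ with independent
\[
g_i\sim\cN(0,w_i),\quad w_i=\sigma_i^2+\theta(d_i-\varrho^4|s_i|),\qquad
\zeta_i=h_i(\Pi_i-\bE\Pi_i),\quad\Pi_i\sim\text{Poisson}(\theta\varrho^{12}|s_i|).
\]
Then $P_0=Q$, and under $P_1$ the variable $\xi_i$ has variance $v_i$ and third moment
$s_i$. In case b) we have $P_1=P$. In case a), \eqref{tv} with $\mu=C\varrho^{-8}$ gives
$\|P-P_1\|_{TV}\le C\varrho^4$.

The variables $d_i$ and $s_i-\kappa\sigma_i^3$ are martingale differences with bounded
conditional exponential moments. By the exponential Chebyshev inequality and a union
bound, with probability tending to one,
\begin{equation}\tag{A.7}\label{good}
\Big|\sum_{i\in\mathcal I}d_i\Big|+\Big|\sum_{i\in\mathcal I}(s_i-\kappa\sigma_i^3)\Big|
\le|\mathcal I|^{1/2}\log^2T\quad\text{for all intervals }\mathcal I\subset[1,\bar n].
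\end{equation}
In Steps 1--5 we fix marks satisfying \eqref{good}, Assumption~\ref{a2}\,iii) and
$n\ge cT$. All $g_j,\zeta_j,\ep_j$ are then independent. With $\sigma_0:=\sigma_1$, put
\[
\sigma_B=\sigma_{b-1},\quad\vartheta_B=\eta^2\sigma_B\sqrt I,\quad
r_B=\frac{\vartheta_B}{2\sigma_B^2},\quad
D_B=\sum_{i\in B}d_i\lesssim k\eta\varrho^{-1/2}.
\]
There are $O^*(TL/k^2)$ pairs of overlapping windows, and $TL\eta^6\lesssim1$. So if
$\Xi_B$ depends only on the variables in the window of $B$, then
\begin{equation}\tag{A.8}\label{var}
\max_B\|\Xi_B\|_2\lesssim k\eta^3x\quad\text{implies}\quad
\var_\theta\sum_B\Xi_B\lesssim x^2 .
\end{equation}
Also, for every interval $\mathcal I$ in the window of $B$,
\begin{equation}\tag{A.9}\label{abel}
\sum_{j\in\mathcal I}(w_j-\sigma_B^2)\lesssim\eta^{-2}\varrho^2 .
\end{equation}

\emph{Step 1: the derivative in $\theta$.} Let $\beta_{Bj}$ be proportional to
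$e^{-\vartheta_B|j-b|}$ on the window of $B$ and zero elsewhere, with
$\sum_jw_j\beta_{Bj}=1$. Summation by parts and \eqref{abel} give
$\beta_{Bj}\le C\eta^2$. For $i\in B$ put
\[
\alpha_{ij}=\eta^2\Big(\one_{j\ge i}-\sum_{l\le j}w_l\beta_{Bl}\Big),\qquad
\Lambda_i(t)=\prod_{j=1}^n\frac{\varphi_{w_j}(g_j-tw_j\beta_{Bj})}{\varphi_{w_j}(g_j)}\,
\frac{f(\ep_j-t\alpha_{ij})}{f(\ep_j)} .
\]
The $\alpha_{ij}$ vanish outside the window, and $|\alpha_{ij}|\le\eta^2$. The first
derivative of $\log\Lambda_i$ at zero is
\[
A_i=\sum_j\beta_{Bj}g_j+\sum_j\alpha_{ij}\psi(\ep_j),\qquad\|A_i\|_q\lesssim\eta,
\]
and the derivative of order $r\ge2$ is $O^*(\eta^{2r-2})$. So the centered variables
$H_{i,r}=\Lambda_i^{(r)}(0)$ satisfy $\|H_{i,r}\|_q\lesssim\eta^r$.

Let $\phi$ be a measurable function of the prices with $|\phi|\le1$. The function
$F(\xi)=\bE[\phi\mid\xi]$ is smooth, and we write $F_i^{(r)}$ for its $r$th derivative
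in $\xi_i$. The generators of the Gaussian and Poisson semigroups give
\[
\frac d{d\theta}\bE_\theta\phi=\sum_i\bE_\theta\Big[\frac{d_i-\varrho^4|s_i|}2F_i^{(2)}(\xi)
+\varrho^{12}|s_i|\big\{F(\xi+h_i\mathbf e_i)-F(\xi)-h_iF_i^{(1)}(\xi)\big\}\Big],
\]
where $\mathbf e_i$ is the $i$th unit vector. Adding $t$ to $\xi_i$ has the same effect
on the prices as adding $tw_j\beta_{Bj}$ to each $g_j$ and $t\alpha_{ij}$ to each
$\ep_j$. Hence $\bE_\theta F_i^{(r)}(\xi)=\bE_\theta[\phi H_{i,r}]$. Applied to
translates of $\phi$, this also gives
$\bE_\theta F_i^{(5)}(\xi+t\mathbf e_i)\lesssim\eta^5$ for all $t$.

Expand the braces to fourth order. The remainders add up to
$O^*(T\varrho^{-8}\eta^5)=o(1)$. The fourth-order terms contribute $o(1)$, because
$\sum_i\varrho^{-4}|s_i|H_{i,4}\to0$ in $L^2$ by \eqref{var}. Thus, uniformly in $\phi$,
\begin{equation}\tag{A.10}\label{ode}
\frac d{d\theta}\bE_\theta\phi=\bE_\theta[\phi\,\widetilde S_\theta]+o(1),\qquad
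\widetilde S_\theta=\sum_i\Big(\frac{d_i}2H_{i,2}+\frac{s_i}6H_{i,3}\Big).
\end{equation}

\emph{Step 2: only the block sums $D_B$ matter.} Let $\chi\in\mathbb R^{2n}$ have the
coordinates $g_j/\sqrt{w_j}$ and $\psi(\ep_j)$. Let $\chi'$ have the corresponding
coordinates $g_j^2/w_j-1$ and $\psi^2(\ep_j)-\psi'(\ep_j)$, and $u_i$ the coordinates
$\sqrt{w_j}\beta_{Bj}$ and $\alpha_{ij}$. Then $H_{i,2}=\mathcal Q(u_iu_i^\top)$, where
\[
\mathcal Q(\mathsf M)=\sum_{j\ne l}\mathsf M_{jl}\chi_j\chi_l+\sum_j\mathsf M_{jj}\chi_j'.
\]
By independence, $\|\mathcal Q(\mathsf M)\|_2$ is at most $C$ times the Frobenius norm of
$\mathsf M$.

For $i\in B$ the vector $z_i=u_b-u_i$ equals $\eta^2$ at the noise coordinates
$b\le j<i$ and vanishes elsewhere. With $y_B=\sum_{i\in B}d_iz_i$,
\[
\sum_B\sum_{i\in B}d_i(u_iu_i^\top-u_bu_b^\top)
=-\sum_B(y_Bu_b^\top+u_by_B^\top)+\sum_id_iz_iz_i^\top .
\]
The $y_B$ have disjoint supports, and their entries are $O^*(\eta^2\sqrt k)$ by
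\eqref{good}. So the squared Frobenius norm of $\sum_By_Bu_b^\top$ is
$\sum_B|y_B|^2|u_b|^2\lesssim(T/k)\,k^2\eta^4\,\eta^2\le\varrho$. The last matrix is
block diagonal with entries $O^*(\eta^4\sqrt k)$, so its squared norm is
$O^*(Tk^2\eta^8)=O^*(\varrho^2)$. Therefore $\sum_id_iH_{i,2}-\sum_BD_BH_{b,2}\to0$ in
$L^2$.

After this replacement, the $O^*(1/\varrho)$ blocks that are not interior contribute
$O^*(\eta\varrho^{-1/2})$ to $\widetilde S_\theta$ in $L^2$. From now on all blocks are
interior.

\emph{Step 3: the score is observable.} We have
$\bE|\zeta_j|^q\le C_q\varrho^{12-4q}$ for $q\ge2$. By Rosenthal's inequality, a sum of
the $\zeta_j$ over a window with weights $O^*(\eta^2)$ has $L^q$ norm
$O^*(\eta\varrho^2+\eta^{2-2/q}\varrho^{-4})$. This is $O^*(\eta\varrho^2)$ for $q\ge6$,
and hence for all $q$.

Write $Y_{b+j}-\bar Y_B=\ep_{b+j}+(X_{b+j}-X_b)+(X_b-\bar Y_B)$. The last two terms are
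$O^*(\eta)$ in $L^q$. Expand $\psi$ to first order at $\ep_{b+j}$ in \eqref{Ahat}. Since
$\sum_j|p_j|\le C$, the remainder is $O^*(\eta^2)$. By independence, the sums
\[
\sum_jp_j\{\psi'(\ep_{b+j})-I\}(X_{b+j}-X_b)\quad\text{and}\quad
\sum_jp_j\{\psi'(\ep_{b+j})-I\}
\]
are $O^*(\eta^2)$ and $O^*(\eta)$ in $L^q$. As $\sum_jp_j=0$, we obtain, uniformly in
$\varsigma\in[c,C]$,
\begin{equation}\tag{A.11}\label{lin}
\Big\|\widehat A_B(\varsigma)-\sum_jp_j(\varsigma)
\{\psi(\ep_{b+j})+I(X_{b+j}-X_b)\}\Big\|_q\lesssim\eta^2 .
\end{equation}
Take $\varsigma=\sigma_B$ and write $\widehat A_B=\widehat A_B(\sigma_B)$. For $l$ in the
window, the coefficient of $\xi_l$ in the sum in \eqref{lin} is
\[
I\eta^2\sum_{j\ge l-b}p_j(\sigma_B)
=\frac{I\eta^4}{2\vartheta_B}e^{-\vartheta_B|l-b|}+O(\eta^4)
=r_Be^{-\vartheta_B|l-b|}+O(\eta^4).
\]
The last equality is the reason for the choice of $\vartheta_B$. On the other hand,
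\eqref{abel} and summation by parts give
\[
\beta_{Bl}=r_Be^{-\vartheta_B|l-b|}+O^*(\eta^2\varrho^2),\qquad
\alpha_{bl}=p_{l-b}(\sigma_B)+O^*(\eta^2\varrho^2)\quad(l\ne b).
\]
Together with the bound on the $\zeta_j$, this proves
\begin{equation}\tag{A.12}\label{obs}
\|\widehat A_B-A_b\|_q\lesssim\eta\varrho^2 .
\end{equation}
For $b\le b'$ put $r_{BB'}=r_{B'B}=r_Be^{-\vartheta_B(b'-b)}$. If $b'-b\le2L$, the same
approximations and $\sigma_B^2r_B^2=I\eta^4/4$ give
\begin{align}
\cov_\theta(A_b,A_{b'})
&=\frac{I\eta^4}4\sum_{l\in\mathbb Z}\{1+\sgn(l-b)\sgn(l-b')\}
e^{-\vartheta_B(|l-b|+|l-b'|)}+O^*(\eta^2\varrho^2)\notag\\
&=r_{BB'}+O^*(\eta^2\varrho^2).\tag{A.13}\label{cv}
\end{align}

Define $\widehat H_{B,2}=\widehat A_B^2-r_B$ and
$\widehat H_{B,3}=\widehat A_B^3-3r_B\widehat A_B$. In $L^q$ we have
$(\log\Lambda_i)''(0)=-\var_\theta A_i+O^*(\eta^3)$, and for $i\in B$ we have
$\|A_i-A_b\|_q\le C_q\eta^2\sqrt k\le C_q\eta\varrho^{1/2}$. Hence
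\[
\|H_{b,2}-\widehat H_{B,2}\|_2\lesssim\eta^2\varrho^2,\qquad
\|H_{i,3}-\widehat H_{B,3}\|_2\lesssim\eta^3\varrho^{1/2}.
\]
Also $\sum_{i\in B}s_i-\kappa k\sigma_B^3\lesssim k\varrho^2$. Let $S$ be the statistic
\[
\sum_B\Big(\frac{D_B}2\widehat H_{B,2}+\frac{\kappa k\sigma_B^3}6\widehat H_{B,3}\Big)
\]
minus its expectation under $Q$. It does not depend on $\theta$. With
$m(\theta)=\bE_\theta S$, Step~2 and \eqref{var} with $x=\varrho^{1/2}$ show that
\begin{equation}\tag{A.14}\label{sc}
\|\widetilde S_\theta-(S-m(\theta))\|_2\to0 .
\end{equation}

\emph{Step 4: the law of $S$.} The joint cumulants of $(A_b,A_{b'})$ of order $r\ge3$ are
$O^*(\eta^{2r-2})$. By \eqref{obs} and \eqref{cv}, the mixed moments of
$(\widehat A_B,\widehat A_{B'})$ of order $r$ are therefore those of a centered Gaussian
pair with variances $r_B,r_{B'}$ and covariance $r_{BB'}$, as given by Wick's formula, up
to $O^*(\eta^r\varrho^2)$. The orthogonality of Hermite polynomials gives
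\[
\cov_\theta(\widehat H_{B,p},\widehat H_{B',p'})
=p!\,r_{BB'}^p\one_{p=p'}+O^*(\eta^{p+p'}\varrho^2).
\]
Summed over overlapping windows, the errors contribute $O^*(\varrho)$ to
$\var_\theta S$. For disjoint windows the covariance is zero and
$r_{BB'}\le e^{-c\log^2T}$. By summing a geometric series, the cubic terms contribute
\[
\frac{\kappa^2k^2}6\sum_B\frac{\vartheta_B^3}8\cdot\frac2{3k\vartheta_B}+o(1).
\]
Consequently $\var_\theta S=\cJ(d,\kappa)+o(1)$, where
\begin{equation}\tag{A.15}\label{J}
\cJ(d,\kappa)=\frac12\sum_{B,B'}D_BD_{B'}r_{BB'}^2
+\frac{I\kappa^2}{72T}\sum_{i\le n}\sigma_i^2 .
\end{equation}
Collecting blocks into stretches of about $3L$ trades, we can write $S-m(\theta)$ as a sum
of $O(\eta^{-2})$ one-dependent variables with $L^q$ norms $O^*(\eta\varrho^{-1/2})$. Its
cumulant of order $r\ge3$ is thus $O^*(\eta^{r-2}\varrho^{-r/2})=o(1)$. So if
$\cJ(d,\kappa)\to J_*<\infty$, then $S-m(\theta)$ converges under $P_\theta$ to
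$\cN(0,J_*)$ with all moments, uniformly in $\theta$.

\emph{Step 5: integration.} Suppose that $\cJ(d,\kappa)\to J_*<\infty$, and put
$z(\theta)=\bE_\theta e^{\mathrm iS}$. Step~4 gives
$z(\theta)=e^{\mathrm im(\theta)-J_*/2}+o(1)$. Together with \eqref{ode} and \eqref{sc}
it also gives $z'(\theta)=\mathrm iJ_*z(\theta)+o(1)$. Hence
$e^{\mathrm i(m(\theta)-\theta J_*)}\to1$ uniformly. Since $m$ is continuous and
$m(0)=0$, we get $m(\theta)=\theta J_*+o(1)$.

By \eqref{ode} and \eqref{sc} again, for fixed $x$ and uniformly in $|\phi|\le1$,
\[
\frac d{d\theta}\bE_\theta\big[\phi\,\one_{|S|\le x}\,e^{-\theta S+\theta^2J_*/2}\big]=o(1).
\]
Integrating over $[0,1]$ and taking the supremum over $\phi$ yields
$\bE_Q[\one_{|S|\le x}|e^{-S+J_*/2}dP_1/dQ-1|]\to0$. As $S$ is tight under $Q$,
\begin{equation}\tag{A.16}\label{exp}
\log\frac{dP_1}{dQ}=S-\frac12\cJ(d,\kappa)+o_Q(1).
\end{equation}

The same holds for the second model, with a statistic $S'$. Step~4 used only the size of
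the coefficients of $S$, so under $Q$ it applies to every linear combination of $S$ and
$S'$. Along subsequences on which their covariances converge, $(S,S')$ is therefore
asymptotically normal. By Le Cam's third lemma (van der Vaart 1998, Example~6.7), passing
from $Q$ to $P_1'$ shifts each limiting mean by the covariance with $S'$ and leaves the
variances unchanged. Hence, under $P_1'$, the variable $\log(dP_1/dP_1')$ is
asymptotically normal with variance $\cJ(d-d',\kappa-\kappa')$ and with mean equal to
minus half this variance.

\emph{Step 6: random marks.} Write $\sum_{B,B'}D_BD_{B'}r_{BB'}^2=\sum_{i,j}c_{ij}d_id_j$.
For $i<j$ the coefficient $c_{ij}$ is $\cF_{i-1}$-measurable and at most
$C\eta^4e^{-c\eta^2(j-i)}$. Thus $\sum_jd_j\sum_{i<j}c_{ij}d_i$ is a martingale in the
upper limit of $j$, with second moment at most $C\bar n\eta^6\le C\eta^2$. By Doob's
inequality it is $o_p(1)$ even though $n$ is random. The diagonal coefficients are
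$r_B^2=I/(4T\sigma_B^2)$. So
\[
\cJ(d,\kappa)=\frac I{8T}\sum_{i\le n}\Big(\frac{d_i^2}{\sigma_i^2}
+\frac{\kappa^2\sigma_i^2}9\Big)+o_p(1).
\]
In particular $\cJ(d,\kappa)$ and $\cJ(d',\kappa')$ are tight, and the same argument gives
$\cJ(d-d',\kappa-\kappa')=J_T+o_p(1)$.

Steps 1--5 apply to every admissible sequence of marks. By a subsequence argument, the
conditional law of $\log(dP_1/dP_1')$ given the marks therefore merges in probability
with $\cN(-J_T/2,J_T)$, and \eqref{exp} holds unconditionally. The marks have the same
law in all models, so \eqref{lan} follows for $P_1$ and $P_1'$. By \eqref{exp} and Le
Cam's first lemma, $P_1$, $P_1'$ and $Q$ are mutually contiguous. Since
$\|P-P_1\|_{TV}$ and $\|P'-P_1'\|_{TV}$ tend to zero, replacing $P_1,P_1'$ by $P,P'$
changes the log-likelihood ratios by $o_p(1)$. \qed

\noindent\textbf{Proof of Corollary~\ref{cor}.} Take $\sigma_i=\sigma_{t_i}$. Since
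$t_i-t_{i-1}\le e_i/c$, with probability tending to one any $T^{2/3}$ consecutive trades
among the first $\bar n$ take time at most $CT^{2/3}$. So Assumption~\ref{a2} holds with
$\gamma=\gamma_0/4$, and $v_i'=\sigma_i^2e_i(1+o_p(1))$ uniformly in $i$. The variables
$\sigma_{i-1}^2\{(e_i-1)^2-1\}$ are martingale differences with bounded variance. Hence
\[
J_T=\frac I8\Big(1+\frac{\kappa^2}9\Big)\frac1T\int_0^T\sigma_t^2\,dN_t+o_p(1),
\]
and $dN_t$ may be replaced by $\lambda_t\,dt$. The last statements follow from
\eqref{lan} and the Neyman--Pearson lemma. Table~\ref{tab} follows in the same way, with
$(e_i-1)^2$ replaced by $(\nu_i-1)^2$, $(\nu_i-e_i)^2$ or $0$. \qed

\noindent\textbf{Proof of Theorem~\ref{t3}.} We keep the notation of the proof of
Theorem~\ref{t2}, with $P$ the calendar model. Then $Q$ is the Gaussian transaction model
and $S=\frac12\sum_BD_B(\widehat A_B^2-\bE_Q\widehat A_B^2)$. We first show that
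$\widehat S-S\to0$ under $Q$, for fixed marks as in Steps 1--5.

By \eqref{good} we have $\ell_B\le Ck$. So over four consecutive groups both curves vary
by $O((M/T)^{\gamma_0})$, which is $O(\eta\varrho^2)$ by the choice of $a$. Let
$\sigma_\cG$ and $\lambda_\cG$ be their values at the start of $\cG$. For $B\subset\cG$,
\[
D_B=\sigma_\cG^2(\lambda_\cG\ell_B-k)+O(k\eta\varrho^2).
\]
Averaging over the group, and using \eqref{good} and $M^{-1/2}\le C\eta\varrho^2$, we get
$\lambda_\cG\bar\ell_\cG-k\lesssim k\eta\varrho^2$. The numbers
$E_B=k(\ell_B/\bar\ell_\cG-1)$ thus satisfy
\[
\sigma_\cG^2E_B-D_B\lesssim k\eta\varrho^2,\qquad E_B\lesssim k\eta\varrho^{-1/2},\qquad
\sum_{B\subset\cG}E_B=0 .
\]
A squared difference of consecutive run averages has mean
$\frac{2m}{3T}\sigma_\cG^2(1+O(\eta\varrho^2))+2\omega^2/m$. Before truncation, the pilot
is an average of the order of $\varrho^{-4}$ one-dependent terms with bounded moments.
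Hence $\|\widehat\sigma_\cG-\sigma_\cG\|_2\lesssim\varrho^2$. In particular
$\widehat J\to J_0:=I\cdot\IV/8$ in probability.

The pilot $\widehat\sigma_\cG$ is independent of the variables in the windows of the
blocks of $\cG$. Replacing all $\sigma_i$ in such a window by $\sigma_\cG$ changes
$\widehat A_B(\varsigma)$ by $O^*(\eta^2\varrho^2)$ in $L^q$, because $\psi$ is
Lipschitz. It therefore changes $\bE_Q\widehat A_B(\varsigma)^2$ by
$O^*(\eta^3\varrho^2)$, and after the replacement this mean does not depend on $B$.
Since the $E_B$ sum to zero in each group, the conditional means of the group terms of
$\widehat S$, each given its own pilot, add up to
$O^*(T\eta\varrho^{-1/2}\eta^3\varrho^2)=O^*(\varrho^{3/2})$.

By \eqref{lin},
$\|\widehat A_B(\varsigma)-\widehat A_B\|_q\lesssim\eta(|\varsigma-\sigma_B|+\eta)$.
Hence, conditionally on the pilot,
\[
\big\|\widehat\sigma_\cG^2E_B\widehat A_B(\widehat\sigma_\cG)^2-D_B\widehat A_B^2\big\|_2
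\lesssim k\eta^3\varrho^{-1/2}\big(|\widehat\sigma_\cG-\sigma_\cG|+\varrho^2\big).
\]
Counting overlapping windows as for \eqref{var}, the conditionally centered sum of these
differences over $B\subset\cG$ has second moment $O^*(\varrho^3M/T)$. This sum is
centered given all variables up to the end of the pilot group, and is determined at the
end of the group following $\cG$. Sums for groups at least three places apart are
therefore orthogonal, and the total has second moment $O^*(\varrho^3)$. The omitted
groups contribute a variance $O^*(\varrho^{-1}M/T)=o(1)$ to $S$. Thus
$\widehat S=S+o_Q(1)$.

By \eqref{exp} and Le Cam's third lemma, $\widehat S$ converges to $\cN(J_0,J_0)$ under
the calendar clock. A transaction model with skewness $\kappa$ has $d=0$. As \eqref{J}
has no cross term, its log-likelihood ratio with respect to $Q$ is asymptotically
independent of $S$, and $\widehat S$ converges to $\cN(0,J_0)$ under this model. By
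contiguity, $\widehat J\to J_0$ in all cases. This gives the level and the power. The
upper bound is Corollary~\ref{cor} with $\kappa=0$. \qed

\section*{REFERENCES}
\small
\begin{description}\itemsep-0.04cm
\item An\'e, T., and Geman, H. (2000), ``Order Flow, Transaction Clock, and Normality of
Asset Returns,'' {\it The Journal of Finance}, 55, 2259--2284.
\item Angstmann, C., and Gebbie, T. (2026), ``Non-Unique Time and Market
Incompleteness,'' arXiv:2604.23608.
\item Bolthausen, E. (1982), ``Exact Convergence Rates in Some Martingale Central Limit
Theorems,'' {\it The Annals of Probability}, 10, 672--688.
\item Br\'emaud, P. (1981), {\it Point Processes and Queues}, New York: Springer.
\item Carpentier, A., Duval, C., and Mariucci, E. (2021), ``Total Variation Distance for
Discretely Observed L\'evy Processes: A Gaussian Approximation of the Small Jumps,''
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57,
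901--939.
\item Clark, P. K. (1973), ``A Subordinated Stochastic Process Model With Finite Variance
for Speculative Prices,'' {\it Econometrica}, 41, 135--155.
\item Dahlhaus, R., and Neddermeyer, J. C. (2013), ``Online Spot Volatility-Estimation and
Decomposition with Nonlinear Market Microstructure Noise Models,'' {\it Journal of
Financial Econometrics}, 12, 174--212.
\item Dahlhaus, R., and Tunyavetchakit, S. (2016), ``Volatility Decomposition and
Estimation in Time-Changed Price Models,'' arXiv:1605.02205.
\item Dimitriadis, T., Halbleib, R., Polivka, J., Rennspies, J., Streicher, S., and
Wolter, A. F. (2022), ``Efficient Sampling for Realized Variance Estimation in
Time-Changed Diffusion Models,'' arXiv:2212.11833 (revised 2023).
\item Duval, C., and Hoffmann, M. (2011), ``Statistical Inference Across Time Scales,''
{\it Electronic Journal of Statistics}, 5, 2004--2030.
\item Gloter, A., and Gobet, E. (2008), ``LAMN Property for Hidden Processes: The Case of
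Integrated Diffusions,'' {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, 44, 104--128.
\item Gloter, A., and Jacod, J. (2001), ``Diffusions With Measurement Errors. I. Local
Asymptotic Normality,'' {\it ESAIM: Probability and Statistics}, 5, 225--242.
\item Gobet, E. (2001), ``Local Asymptotic Mixed Normality Property for Elliptic
Diffusion: A Malliavin Calculus Approach,'' {\it Bernoulli}, 7, 899--912.
\item Jacod, J., and Shiryaev, A. N. (2003), {\it Limit Theorems for Stochastic
Processes} (2nd ed.), Berlin: Springer.
\item Konakov, V., Mammen, E., and Woerner, J. (2014), ``Statistical Convergence of Markov
Experiments to Diffusion Limits,'' {\it Bernoulli}, 20, 623--644.
\item Munk, A., and Schmidt-Hieber, J. (2010), ``Lower Bounds for Volatility Estimation in
Microstructure Noise Models,'' {\it IMS Collections}, 6, 43--55.
\item Murphy, A., and Izzeldin, M. (2010), ``Recovering the Moments of Information Flow
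and the Normality of Asset Returns,'' {\it Applied Financial Economics}, 20, 761--769.
\item Podolskij, M., and Vetter, M. (2009), ``Estimation of Volatility Functionals in the
Simultaneous Presence of Microstructure Noise and Jumps,'' {\it Bernoulli}, 15, 634--658.
\item Rei\ss, M. (2011), ``Asymptotic Equivalence for Inference on the Volatility From
Noisy Observations,'' {\it The Annals of Statistics}, 39, 772--802.
\item Sabel, T., Schmidt-Hieber, J., and Munk, A. (2015), ``Spot Volatility Estimation for
High-Frequency Data: Adaptive Estimation in Practice,'' in {\it Modeling and Stochastic
Learning for Forecasting in High Dimensions}, Springer; arXiv:1309.6178.
\item van der Vaart, A. W. (1998), {\it Asymptotic Statistics}, Cambridge: Cambridge
University Press.
\end{description}

\end{document}
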